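# Iterative identification of discontinuous diffusion coefficients: the tangential cone condition in the maximum norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the scalar coefficient $a$ in $-\nabla\cdot(a\nabla u)=f$ from interior values of $u$ with bounded noise. The coefficient may jump across unknown interfaces. It is assumed to be bounded, uniformly positive, and of bounded radial variation in the sense of Král. We prove the tangential cone condition in the maximum norm, with a constant proportional to the distance of the two coefficients in the radial variation norm. The condition fails for arbitrarily small jumps in every data space that contains the continuous functions and no copy of $c_0$, and hence in every such reflexive space. Constrained Landweber and Gauss–Newton iterations are shown to be regularization methods on convex admissible sets of small diameter. If the data replace the state in the linearization, they converge for any contrast and any admissible initial guess.

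## 1 Introduction

We consider the identification of $a$ in

$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$

from a measurement of $u$. With $F(a)=u$, we have to solve $F(a)=y$ from data satisfying

$$\|y^\delta-y\|_{L^\infty(\Omega)}\le\delta. \tag{2}$$

Since the work of Hanke, Neubauer and Scherzer [9], the standard hypothesis for iterative regularization in a data space $Y$ has been the tangential cone condition

$$\|F(\tilde a)-F(a)-F'(a)(\tilde a-a)\|_Y\le c_{tc}\|F(\tilde a)-F(a)\|_Y. \tag{3}$$

Hanke [8] verified it for (1) with Sobolev coefficients. Kaltenbacher, Schöpfer and Schuster [13] extended the Landweber iteration and the iteratively regularized Gauss–Newton method (IRGNM) to Banach spaces. They proved (3) for $a\in W^{1,Q}(\Omega)$, $Q>d$, and a range of Lebesgue spaces $Y$. The parabolic results in [11] also require one derivative of the coefficient. For $Y=H_0^1(\Omega)$, condition (3) is elementary, but the noise must then be small in $H^1$.

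The abstract theory now admits nonreflexive spaces and penalties designed for discontinuous solutions [12, 19]. Variational regularization of (1) also covers rough coefficients, provided that global minimizers are available [10]. To our knowledge, however, (3) has not been established for coefficients with unknown jumps and data in a Lebesgue space. We obtain three results in this setting.

1. Condition (3) holds in $Y=L^\infty(\Omega)$ near every uniformly positive coefficient of finite radial variation norm, with neighbourhoods taken in that norm (Corollary 1). This class contains all coefficients that are piecewise $W^{1,Q}$ on a partition generated by finitely many convex sets or smooth domains. Corners, junctions and touching inclusions are allowed.
2. If $Y$ is a Banach space of distributions in which bounded noise is small, then (3) can hold for small jumps only if $Y$ contains $c_0$ (Theorem 4, for smooth $\Omega$ and $f$). This excludes Hilbert spaces, uniformly smooth spaces, and all $L^r$ with $r<\infty$.
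3. Constrained versions of both iterations converge on convex admissible sets of small diameter. With a linearization at the data, a priori bounds on the coefficient suffice and no smallness is needed (Theorems 2 and 3).

The positive results rest on the estimate $\|w\|_\infty\le C\|g\|_\infty$ for the equation $\nabla\cdot(a\nabla w)=\Delta g$. We prove it with a constant that is uniform over the coefficient class, for any fixed contrast.

The reverse inequality is essentially the boundedness of the double layer potential, characterized by Král [15] and by Burago and Maz'ya [5]. Inversion results in that theory assume a bound on an essential norm or essential spectral radius, see [15, 18]. The essential norm can be arbitrarily large even for polyhedra [6]. We instead use induction on the radial variation, together with a blow-up argument in the spirit of Federer's dimension reduction.

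Inserting the data into the equation is the classical equation error idea; see [1], and [14] for a related convex functional. Our estimate shows that the resulting convex residual is equivalent to the output misfit, although the coefficients jump and the noise is only bounded.

Section 2 introduces the methods and the coefficient class. Section 3 proves the main estimate. Sections 4 and 5 treat the two iterations. Section 6 gives an application to inclusions and shows why the hypotheses are needed.

## 2 Mathematical setup

Throughout, $\Omega\subset\mathbb R^d$, $d\ge1$, is bounded and open. A norm without a subscript is that of $L^\infty(\Omega)$. For $h\in L^\infty(\Omega)$ define $L_h:H_0^1(\Omega)\to H^{-1}(\Omega)$ by $L_hw=-\nabla\cdot(h\nabla w)$. Then $F(a)=L_a^{-1}f$. We put

$$T(a,v)h=-L_a^{-1}L_hv,\qquad v\in H_0^1(\Omega),$$

so that $F'(a)=T(a,F(a))$.

### 2.1 Iterative methods

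Let $X=L^P(\Omega)$ with $1<P<\infty$, and let $p=\max\{2,P\}$. With the duality mapping $J_p$, the Bregman distance satisfies

$$\Delta_p(a,b):=\tfrac1p\|b\|_X^p-\tfrac1p\|a\|_X^p-\langle J_p(a),b-a\rangle\ge c_p\|a-b\|_X^p \tag{4}$$

for some $c_p>0$, since $X$ is $p$-convex [20].

Let $\mathcal D\subset X$ be a closed convex set of admissible coefficients. Fix $a_0\in\mathcal D$ and $\theta\in(0,1)$, and write $R_k=F(a_k)-y^\delta$. We consider the derivative and a secant linearization:

$$\text{(D)}\quad T_k=F'(a_k),\qquad\qquad\text{(S)}\quad T_k=T(a_k,y^\delta).$$

Choose $j_k\in L^\infty(\Omega)^*$ of norm one with $\langle j_k,R_k\rangle=\|R_k\|$. The Landweber type iteration is

$$a_{k+1}=\operatorname{argmin}\big\{\Delta_p(a_k,a):\ a\in\mathcal D,\ \langle j_k,R_k+T_k(a-a_k)\rangle\le\theta\|R_k\|\big\}. \tag{5}$$

This is the step of [13], constrained to $\mathcal D$, with the Lagrange multiplier of the inequality as step size. For step sizes defined by half-space projections, compare [16].

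We use the IRGNM in the residual form

$$a_{k+1}=\operatorname{argmin}\big\{\|a-a_0\|_X:\ a\in\mathcal D,\ \|R_k+T_k(a-a_k)\|\le\theta\|R_k\|\big\}, \tag{6}$$

which corresponds to the a posteriori parameter choice in [13]. Both iterations are stopped at

$$k_*(\delta)=\min\{k:\|R_k\|\le C_{dp}\delta\}. \tag{7}$$

### 2.2 Radial variation

Let $\omega$ be the area of the unit sphere and $K(x)=x/(\omega|x|^d)$. Thus $K=-\nabla\Gamma$, where $\Gamma$ is the fundamental solution of $-\Delta$. For $h\in L^\infty(\mathbb R^d)$ define

$$V(h)=\sup\Big\{\int h(x)\,\nabla\varphi(x)\cdot K(x-z)\,dx:\ z\in\mathbb R^d,\ \varphi\in C_c^\infty(\mathbb R^d\setminus\{z\}),\ |\varphi|\le1\Big\}.$$

This is the variation of $h$ along rays from $z$, averaged over directions and maximized over $z$. For characteristic functions it is the supremum of Král's cyclic variation [15].

The seminorm $V$ is invariant under translations and dilations and is weak* lower semicontinuous. Mollification does not increase it. For locally Lipschitz $h$,

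$$V(h)=\sup_z\int|\nabla h(x)\cdot K(x-z)|\,dx.$$

By mollification, it follows that truncation does not increase $V$ and that

$$V(h\tilde h)\le\|h\|_\infty V(\tilde h)+\|\tilde h\|_\infty V(h).$$

For $h\in L^\infty(\Omega)$ we define the radial variation norm

$$\|h\|_V=\min\{\|\tilde h\|_{L^\infty(\mathbb R^d)}+V(\tilde h):\ \tilde h|_\Omega=h\}.$$

Every convex set $E$ satisfies $V(\chi_E)\le1$. Indeed, a ray from a point of $\overline E$ leaves $E$ at most once. From any other point, at most half of the rays meet $E$, and each contributes at most two.

It is classical that $V(\chi_E)<\infty$ for bounded $C^2$ domains, with a bound depending only on their $C^2$ geometry. For Lipschitz $\Omega$ and $Q>d$, extension and Hölder's inequality give $\|h\|_V\le C\|h\|_{W^{1,Q}}$. Sums and products now yield the piecewise smooth coefficients described in the introduction.

### 2.3 Assumptions on the forward operator

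For $0<\lambda\le M$ let

$$\mathcal A=\{a\in L^\infty(\Omega):\ a\ge\lambda,\ \|a\|_V\le M\}.$$

This set is convex and closed in $X$. By Lemma 2(i) below and mollification, its elements have extensions that are locally uniformly bounded in $BV$. Hence $\mathcal A$ is compact in $X$.

In Proposition 1 and in all statements about the iterations we assume the following.

- $\Omega$ is a Lipschitz domain and $f\in L^\infty(\Omega)$. Then $F(\mathcal A)$ is bounded in $C^{0,\beta}(\overline\Omega)$ for some $\beta\in(0,1)$ [7, Theorems 8.16 and 8.29].
- $\mathcal D\subset\mathcal A$, and the solution set $\mathcal S=\{a\in\mathcal D:F(a)=y\}$ is nonempty.
- $y^\delta\in H_0^1(\Omega)\cap C^{0,\beta}(\overline\Omega)$, with no bound on these norms.

The last assumption costs at most a factor three in $\delta$. Measurable data satisfying (2) with $\delta>0$ can be replaced by any Lipschitz function that vanishes on $\partial\Omega$ and lies within distance $2\delta$ of them. Such a function exists because $y$ is continuous and vanishes on $\partial\Omega$.

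**Proposition 1.** *The set $\mathcal S$ is compact and convex, and has a unique element $a^\dagger$ nearest to $a_0$ in $X$. If $f>0$ almost everywhere and $\nabla y\in L^\infty(\Omega)$, then $\mathcal S=\{a^\dagger\}$.*

*Proof.* The first assertion follows from $\mathcal S=\{a\in\mathcal D:L_ay=f\}$ and the strict convexity of $X$.

For the second, we combine an identity from [4] with Anzellotti's pairing. Let $a,b\in\mathcal S$, $\psi=a\nabla y$ and $g=(b-a)/a\in BV(\Omega)\cap L^\infty(\Omega)$. For bounded $\psi$ with bounded divergence, the distribution

$$(\psi,Dg):=\nabla\cdot(g\psi)-g\,\nabla\cdot\psi$$

is a measure of the form $\vartheta|Dg|$. The density $\vartheta$ is unchanged when $g$ is replaced by $\Phi(g)$ with $\Phi\in C^1$ increasing [2, Sections 1 and 2].

Here $(\psi,Dg)=gf\,dx$, so $\vartheta$ vanishes almost everywhere for the singular part of $|Dg|$. Hence $(\psi,D\Phi(g))=\Phi'(g)gf\,dx$. Taking $\Phi(t)=t^2+ct$ on the range of $g$, with $c$ large, gives $\nabla\cdot(g^2\psi)=g^2f$. Testing with $y$ yields

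$$\int_\Omega g^2\big(a|\nabla y|^2+fy\big)\,dx=0.$$

Since $y>0$ by the strong maximum principle, $g=0$. □

## 3 The tangential cone condition in the maximum norm

**Theorem 1.** *There is a constant $C_*=C_*(d,\lambda,M)$ such that, for every bounded open set $\Omega$,*

$$\|L_a^{-1}L_hw\|\le C_*\|h\|_V\|w\| \tag{8}$$

*for all $a\in\mathcal A$, all $h$ with $\|h\|_V<\infty$, and all $w\in H_0^1(\Omega)\cap L^\infty(\Omega)$.*

It suffices to prove such estimates for smooth coefficients on $\mathbb R^d$ and for $w\in C_c^\infty(\Omega)$. To see this, truncate an extension of $a$ from below at $\lambda$ and mollify the extensions of $a$ and $h$. Approximate $w$ in $H_0^1$ by test functions $w_n$ with $\limsup\|w_n\|\le\|w\|$. The corresponding solutions converge in $H_0^1$, so their uniform bounds pass to the limit.

We begin with $a=1$.

**Lemma 1.** *We have $\|L_1^{-1}L_hw\|\le2\|h\|_V\|w\|$.*

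*Proof.* Integration by parts shows that $U=\Gamma*(L_hw)$ satisfies

$$U(z)=h(z)w(z)+\int w(x)\,\nabla h(x)\cdot K(x-z)\,dx.$$

Thus $|U|\le(\|h\|_\infty+V(h))\|w\|$. The function $U-L_1^{-1}L_hw$ is harmonic in $\Omega$ with boundary values $U$. By the weak maximum principle it obeys the same bound. □

It remains to bound $L_a^{-1}L_1$. After dividing by $\lambda$, we consider coefficients $a\in C^\infty(\mathbb R^d)$ with $1\le a\le\Lambda$, where $\Lambda$ is fixed. The equation to be studied is

$$\nabla\cdot(a\nabla w)=\Delta g,\qquad\text{equivalently}\qquad\Delta(aw-g)=\nabla\cdot(w\nabla a). \tag{9}$$

Write $\nabla a=\nu|\nabla a|$ with a measurable unit vector field $\nu$, and define the measures

$$d\sigma=|\nabla a|\,dx,\qquad d\mu_z(x)=|K(x-z)\cdot\nu(x)|\,d\sigma(x).$$

We call $a$ *$m$-admissible* on an open ball $B$ if $\mu_z(B)\le m$ for all $z\in B$. We write $B_r=B_r(0)$, and $\eta B$ for the concentric ball with $\eta$ times the radius of $B$. Finally, set

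$$q(z,r)=\frac{\int_{B_{2r}(z)\setminus B_r(z)}aw\,dx}{\int_{B_{2r}(z)\setminus B_r(z)}a\,dx},\qquad q(z,0)=w(z).$$

**Lemma 2.** *Let $a$ be $m$-admissible on $B$.*

*(i) For all $x$ and $r$, $\ \sigma(B\cap B_r(x))\le C_d\,m\,r^{d-1}$.*

*(ii) For $|z|\le R/2$, $\ |\mu_z(B\setminus B_R)-\mu_0(B\setminus B_R)|\le C_d\,m\,|z|/R$.*

*(iii) Let smooth functions $w,g$ satisfy (9) in $B$, with $|w|\le1$. If $0\le s\le r$ and $B_{2r}(z)\subset B$, then*

$$|q(z,s)-q(z,r)|\le2\sup_B|g|+2\mu_z\big(B_{2r}(z)\setminus B_s(z)\big).$$

*Proof.* (i) We may assume that $r$ does not exceed the radius of $B$. For $x'\in B$, the set $B\cap B_r(x')$ contains a ball of radius $r/2$. Therefore

$$\int_{B\cap B_r(x')}|K(x'-z)\cdot\nu(x')|\,dz\ge c_dr.$$

Integration over $x'\in B\cap B_r(x)$ with respect to $\sigma$ gives $c_dr\,\sigma(B\cap B_r(x))\le m|B_{2r}|$.

(ii) Use $|K(x-z)-K(x)|\le C|z||x|^{-d}$ for $|x|\ge R$, and apply (i) on dyadic annuli.

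(iii) Let $\langle\cdot\rangle_t$ denote the mean over $\partial B_t(z)$. By (9) and the divergence theorem,

$$\tfrac{d}{dt}\langle aw-g\rangle_t=\langle w\,\partial_ra\rangle_t,\qquad\tfrac{d}{dt}\langle a\rangle_t=\langle\partial_ra\rangle_t.$$

Put $\bar\mu=\int_s^{2r}\langle|\partial_ra|\rangle_t\,dt=\mu_z(B_{2r}(z)\setminus B_s(z))$. The means of $aw$ over the two annuli differ by at most $2\sup|g|+\bar\mu$, and those of $a$ by at most $\bar\mu$. The claim follows from $a\ge1$ and $|q|\le1$. □

We say that *$P(m)$ holds* if there is an $\eta\in(0,1)$ such that

$$\operatorname{osc}_{\eta B}w\le\tfrac12\operatorname{osc}_Bw+\eta^{-1}\sup_B|g| \tag{10}$$

whenever $a$ is $m$-admissible on a ball $B$ and $w,g$ are bounded smooth solutions of (9) in $B$.

**Lemma 3.** *Suppose that $P(m)$ holds with constant $\eta$, and let $a$ be $m$-admissible on $B$. If $g\in C_c^\infty(\eta B)$ and $v\in H_0^1(B)$ solves $\nabla\cdot(a\nabla v)=\Delta g$, then*

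$$\sup_B|v|\le\operatorname{osc}_Bv\le2\eta^{-1}\sup|g|.$$

*Proof.* The function $v$ is smooth on $\overline B$, and its total flux through $\partial B$ is $\int_B\Delta g=0$. If $v$ were strictly positive on $\overline{\eta B}$, the maximum principle and Hopf's lemma would give a nonzero flux. The same applies to $-v$. Hence

$$\min_{\overline{\eta B}}v\le0\le\max_{\overline{\eta B}}v.$$

The maximum principle in $B\setminus\overline{\eta B}$ now gives $\operatorname{osc}_Bv=\operatorname{osc}_{\eta B}v$. Insert this into (10). □

**Proposition 2.** *$P(m)$ holds for every $m\ge0$.*

The idea is to blow up a counterexample at the critical value of $m$. Near any point that sees some radial variation, less variation remains on small scales, and Lemma 3 applies. The remaining points form an affine subspace, which is removable unless it is a hyperplane.

*Proof.* If $m=0$, then $a$ is constant on $B$ and $w-g/a$ is harmonic, so $P(0)$ holds. Also, $P(m)$ implies $P(m')$ for $m'<m$. Suppose that

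$$m^*=\sup\{m:P(m)\text{ holds}\}<\infty.$$

Call a sequence $(a_n,w_n,g_n,B^n)$ *critical* if

- every compact set lies in the ball $B^n$ for large $n$;
- $a_n$ is $m_n$-admissible on $B^n$, where $m_n\to m^*$;
- $w_n,g_n$ are smooth solutions of (9) in $B^n$, with $|w_n|\le1$ and $\sup|g_n|\to0$.

Inequality (10) fails for $m=m^*+1/n$ and $\eta=1/n$. Rescale a counterexample to the ball of radius $n$ about the origin, and normalize $w_n$ to have infimum zero and supremum one. This gives a critical sequence with

$$\operatorname{osc}_{B_1}w_n>\tfrac12. \tag{11}$$

Subsequences of critical sequences are critical. So are the *blow-ups* obtained by composing with $x\mapsto x_n+r_nx$, where $(x_n)$ is bounded and $0<r_n\le1$. Objects belonging to a blow-up will carry a hat. Steps 1–5 apply to every critical sequence.

*Step 1: limits.* By Lemma 2(i), the measures $\sigma_n$ are locally uniformly bounded. Thus $(a_n)$ is precompact in $L^1_{\rm loc}$.

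The same holds for $(w_n)$. By (9), on each ball $B_R$ the function $a_nw_n-g_n$ is the sum of $K*(\chi_{B_R}w_n\nabla a_n)$ and a harmonic function. The first terms are precompact in $L^1(B_R)$ by the Kolmogorov–Riesz theorem. The harmonic terms are bounded in $L^1(B_R)$, and hence locally precompact.

Pass to a subsequence such that $a_n\to a$ and $w_n\to w$ in $L^1_{\rm loc}$, and $w_n\nabla a_n\rightharpoonup\xi$ as measures. Then

$$\Delta(aw)=\nabla\cdot\xi. \tag{12}$$

For each $r>0$, the functions $q_n(\cdot,r)$ converge locally uniformly to the function $q(\cdot,r)$ formed from $a$ and $w$.

We may also assume that the images of $\sigma_n$ under $x\mapsto(x,\nu_n(x))$ converge weakly to a measure $\Sigma$ on $\mathbb R^d\times S^{d-1}$. Its first marginal $\sigma_\infty$ dominates $|Da|$ and $|\xi|$, and

$$\sigma_\infty(B_r(x))\le Cr^{d-1}. \tag{13}$$

By a diagonal argument we may finally assume that

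$$s_\infty=\lim_{R\to\infty}\lim_{n\to\infty}\mu_0^n(B^n\setminus B_R)$$

exists, where $R$ runs through the integers. Put $Z=\emptyset$ if $s_\infty>0$. Otherwise put

$$Z=\{z:\ (x-z)\cdot\nu=0\text{ for all }(x,\nu)\in\operatorname{supp}\Sigma\}.$$

Thus $Z$ is empty or an affine subspace. With $S_n(z,r)=\mu_z^n(B^n\setminus B_r(z))$, we claim:

(a) If $z\notin Z$, there are $\tau>0$ and $m<m^*$ such that $a_n$ is $m$-admissible on $B_\tau(z)$ for all large $n$.

(b) If $z_n\to z\in Z$, then $S_n(z_n,\tau)\to0$ for every $\tau>0$.

For (a), it suffices to find $\tau,\varepsilon>0$ such that

$$\mu_{z'}^n(B^n\setminus B_\tau(z))\ge\varepsilon\qquad\text{for all }z'\in B_\tau(z)\text{ and all large }n,$$

since then $\mu_{z'}^n(B_\tau(z))\le m_n-\varepsilon$. If $s_\infty>0$, this follows from Lemma 2(ii) with $R$ large. If $s_\infty=0$, there is a $\varphi\in C_c(\mathbb R^d\setminus\{z\})$ with $0\le\varphi\le1$ and

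$$\int\varphi(x)|K(x-z)\cdot\nu|\,d\Sigma>0.$$

Weak convergence and the uniform continuity of the integrand in $z$ give the bound.

For (b), the contribution of any fixed ball $B_R$ tends to zero by the definition of $Z$. The contribution of its complement is small for large $R$ and $n$, by $s_\infty=0$ and Lemma 2(ii).

*Step 2: regularity away from $Z$.* Let $z\notin Z$, and let $B=B_\tau(z)$ and $m<m^*$ be as in (a). Then $P(m)$ holds with some $\eta$. Choose $\chi\in C_c^\infty(\eta B)$ equal to one near $z$, and solve

$$\nabla\cdot(a_n\nabla v_n)=\Delta(\chi g_n),\qquad v_n\in H_0^1(B).$$

By Lemma 3, $v_n\to0$ uniformly. Near $z$, the bounded functions $w_n-v_n$ solve the homogeneous equation. The Caccioppoli inequality and the De Giorgi estimate [7, Theorem 8.24] bound them locally in $H^1$ and in a Hölder space.

Consequently, $w_n\to w$ locally uniformly outside $Z$. There $w$ is a continuous $H^1_{\rm loc}$ solution of $\nabla\cdot(a\nabla w)=0$.

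If $Z$ is empty or has dimension at most $d-2$, it has zero capacity and is removable for bounded solutions. Then $w$ is constant by the Liouville theorem, which follows from [7, Theorem 8.22]. If $\sigma_\infty=0$, then $a$ is constant and $w$ is harmonic by (12), so $w$ is again constant.

In the remaining case, $Z$ is an intersection of the hyperplanes $x+\nu^\perp$, $(x,\nu)\in\operatorname{supp}\Sigma$, and has dimension $d-1$. It therefore equals each of them. We have proved:

(c) If $w$ is not constant, then $Z$ is a hyperplane and $\sigma_\infty$ is a nonzero measure supported in $Z$.

*Step 3: points where $w_n$ differs from its mean.* Suppose that $(x_n)$ is bounded and

$$|w_n(x_n)-q_n(x_n,1)|\ge\varepsilon>0. \tag{14}$$

We claim that a blow-up at $x_n$ has, along a subsequence, a nonconstant limit $\hat w$ with $0\notin\hat Z$.

By continuity, choose $r_n\in(0,1)$ with $|q_n(x_n,r_n)-q_n(x_n,1)|=\varepsilon/2$. Blow up with these radii and apply Step 1. Lemma 2(iii) gives $\hat S_n(0,1)\ge\varepsilon/5$ for large $n$, so $0\notin\hat Z$ by (b).

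By Step 2, $w_n(x_n)\to\hat w(0)$. If $\hat w$ were constant, then $q_n(x_n,r_n)=\hat q_n(0,1)$ would have the same limit. This is impossible, since the two quantities differ by at least $\varepsilon/2$.

*Step 4: these points carry little variation.* Fix $R,\varepsilon>0$ and let

$$E_n=\{x\in B_R:\ |w_n(x)-q_n(x,1)|\ge\varepsilon\}.$$

We show that $\sigma_n(E_n)\to0$. Define

$$I_n(x)=\int_{B^n}e^{-|z|}\,\frac{|K(x-z)\cdot\nu_n(x)|}{\sqrt{S_n(z,|x-z|)+1/n}}\,d\sigma_n(z).$$

The function $S_n(z,\cdot)$ is the continuous tail distribution of $|x-z|$ under $\mu_z^n$ restricted to $B^n$. Hence

$$\int_{B^n}\frac{d\mu_z^n(x)}{\sqrt{S_n(z,|x-z|)+1/n}}\le\int_0^{m_n}\frac{dt}{\sqrt t}=2\sqrt{m_n}.$$

Fubini's theorem and Lemma 2(i) give $\int_{B^n}I_n\,d\sigma_n\le C$. It therefore suffices to prove $\inf_{E_n}I_n\to\infty$.

Take any points $x_n\in E_n$ along any subsequence, and use the blow-up from Step 3. We may assume that $\nu_n(x_n)\to e$. By (c), $\hat Z$ is a hyperplane carrying the nonzero measure $\hat\sigma_\infty$.

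Since $0\notin\hat Z$, the set $\hat Z\cap e^\perp$ is empty or has dimension $d-2$. By (13), it is a $\hat\sigma_\infty$-null set. Thus there is an open ball $U$ with $\hat\sigma_\infty(U)>0$ and $z\cdot e\ne0$ on $\overline U$. Changing variables in $I_n$, we obtain for large $n$

$$I_n(x_n)\ge c\int_U\frac{d\hat\sigma_n(z)}{\sqrt{\hat S_n(z,|z|)+1/n}},$$

with $c>0$ independent of $n$.

Let $\varepsilon'>0$. By (b) and compactness, there is a $t>0$ such that $\hat S_n(z,|z|)\le\varepsilon'$ for all large $n$ on the open set

$$U_t=\{z\in U:\operatorname{dist}(z,\hat Z)<t\}.$$

Moreover, $\liminf\hat\sigma_n(U_t)\ge\hat\sigma_\infty(U_t)=\hat\sigma_\infty(U)$. Therefore

$$\liminf I_n(x_n)\ge c\,\hat\sigma_\infty(U)/\sqrt{\varepsilon'}.$$

Since $\varepsilon'$ is arbitrary, $I_n(x_n)\to\infty$ along the extracted subsequence. This proves $\inf_{E_n}I_n\to\infty$.

*Step 5: every limit is constant.* Step 4 implies

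$$\int_{B_R}|w_n-q_n(\cdot,1)|\,d\sigma_n\to0\qquad\text{for all }R.$$

Hence $\xi=q(\cdot,1)\,Da$.

Suppose that $w$ is not constant. By (c), $Da$ is supported in $Z$. For $z\in Z$, property (b) and Lemma 2(iii) show that $q(z,r)$ does not depend on $r>0$. Since $a$ and $w$ are bounded, $q(z,r)-q(z',r)\to0$ as $r\to\infty$. Thus $q(\cdot,1)$ equals a constant $c$ on $Z$, and $\xi=c\,Da$.

By (12), $a(w-c)$ is a bounded harmonic function on $\mathbb R^d$, hence constant. Its mean over an annulus centred on $Z$ is zero. Therefore $w=c$, a contradiction.

*Conclusion.* By Step 5, the nonconstant limit produced in Step 3 cannot exist. So (14) holds along no subsequence, and $w_n-q_n(\cdot,1)\to0$ uniformly on $B_1$. Along a subsequence, $q_n(\cdot,1)$ converges uniformly on $B_1$ to a constant. This contradicts (11). □

*Proof of Theorem 1.* Divide $a$ by $\lambda$, and let $\eta$ be given by Proposition 2 for $m=\Lambda=M/\lambda$. Choose $B$ with $\overline\Omega\subset\eta B$. For $g\in C_c^\infty(\Omega)$, let $v$ be as in Lemma 3.

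The function $v-L_a^{-1}L_1g$ solves the homogeneous equation in $\Omega$ with boundary values $v$. The weak maximum principle gives

$$\|L_a^{-1}L_1g\|\le\operatorname{osc}_Bv\le2\eta^{-1}\|g\|.$$

By approximation this holds for all $g\in H_0^1(\Omega)\cap L^\infty(\Omega)$. Take $g=L_1^{-1}L_hw$ and apply Lemma 1. We obtain (8) with $C_*=4/(\eta\lambda)$. □

**Corollary 1.** *Let $f\in H^{-1}(\Omega)$, $a,\tilde a\in\mathcal A$ and $v\in H_0^1(\Omega)$, with $F(\tilde a)-v$ bounded. Put $\kappa=C_*M\ge1$. Then*

$$\|F(\tilde a)-F(a)-T(a,v)(\tilde a-a)\|\le C_*\|\tilde a-a\|_V\,\|F(\tilde a)-v\|, \tag{15}$$

$$\kappa^{-1}\|F(\tilde a)-v\|\le\|F(a)-v+T(a,v)(\tilde a-a)\|\le\kappa\|F(\tilde a)-v\|. \tag{16}$$

*In particular, $v=F(a)$ gives (3) in $L^\infty(\Omega)$ with $c_{tc}=C_*\|\tilde a-a\|_V$.*

*Proof.* Since $L_aF(a)=L_{\tilde a}F(\tilde a)$, we have

$$F(\tilde a)-F(a)=T(a,F(\tilde a))(\tilde a-a). \tag{17}$$

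The function on the left of (15) is therefore $-L_a^{-1}L_{\tilde a-a}(F(\tilde a)-v)$. The function in the middle of (16) is $L_a^{-1}L_{\tilde a}(F(\tilde a)-v)$. Apply Theorem 1 to these two operators and to $L_{\tilde a}^{-1}L_a$. □

**Remark 1.** The middle term of (16) is convex in $\tilde a$. For $v=y^\delta$, each of its minimizers over $\mathcal D$ minimizes the nonconvex misfit $\|F(\cdot)-y^\delta\|$ up to the factor $\kappa^2$. This holds for any fixed $a\in\mathcal A$.

## 4 Convergence of the Landweber type iteration

In case (D) we assume

$$c_{tc}:=C_*\sup_{a,\tilde a\in\mathcal D}\|a-\tilde a\|_V<\tfrac13,\qquad c_{tc}+\frac{1+c_{tc}}{C_{dp}}<\theta<1-2c_{tc}. \tag{18}$$

In case (S) the set $\mathcal D$ may be all of $\mathcal A$, and we only assume

$$\theta\le\frac1{2\kappa},\qquad C_{dp}\ge\frac{4\kappa}{\theta}. \tag{19}$$

In either case, for $k<k_*(\delta)$,

$$\|R_k+T_k(b-a_k)\|<\theta\|R_k\|\qquad\text{for all }b\in\mathcal S. \tag{20}$$

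Indeed, in case (D) the left side is at most $\delta+c_{tc}(\|R_k\|+\delta)$ by (15). In case (S) it is at most $\kappa\delta$ by (16).

The operators $T_k$ need not be bounded from $X$ to $L^\infty(\Omega)$. The following estimate takes the place of boundedness.

**Lemma 4.** *Let $\gamma=\beta/(2d)$. For $a\in\mathcal A$, $h\in\mathcal A-\mathcal A$ and $v\in H_0^1(\Omega)\cap C^{0,\beta}(\overline\Omega)$,*

$$\|T(a,v)h\|\le C\|v\|_{C^{0,\beta}}\|h\|_X^\gamma.$$

*In particular, $F:\mathcal A\subset X\to L^\infty(\Omega)$ is continuous.*

*Proof.* Normalize $\|v\|_{C^{0,\beta}}=1$. Extend $v$ by zero, and let $\zeta$ be its mollification at scale $\ell$. The function $v_\ell=\operatorname{sign}(\zeta)(|\zeta|-\ell^\beta)_+$ belongs to $H_0^1(\Omega)$ and satisfies

$$\|v-v_\ell\|\le2\ell^\beta,\qquad\|\nabla v_\ell\|\le C\ell^{\beta-1}.$$

Apply Theorem 1 to $v-v_\ell$. To $H=h\nabla v_\ell$ apply the estimate $\|L_a^{-1}\nabla\cdot H\|\le C\|H\|_{L^{2d}}$ from [7, Theorem 8.16]. Since $|h|\le M$, this gives

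$$\|T(a,v)h\|\le C\big(\ell^\beta+\ell^{\beta-1}\|h\|_X^{1/(2d)}\big).$$

Choose $\ell=\|h\|_X^{1/(2d)}$. The continuity of $F$ follows from (17). □

**Theorem 2.** *Under the assumptions of Section 2.3, consider (5) either in case (D) with (18) or in case (S) with (19). For every $a_0\in\mathcal D$ the iteration is well defined. For exact data it stops at, or converges in $X$ to, an element of $\mathcal S$. For noisy data, $k_*(\delta)=O(\delta^{-p/\gamma})$ and*

$$\operatorname{dist}_X(a_{k_*(\delta)},\mathcal S)\to0\qquad\text{as }\delta\to0.$$

*Proof.* Let $k<k_*$. The feasible set in (5) is convex, is compact by Lemma 4, and contains $\mathcal S$ by (20). The minimizer therefore exists and is unique. Its optimality condition gives

$$\Delta_p(a_{k+1},b)\le\Delta_p(a_k,b)-\Delta_p(a_k,a_{k+1}),\qquad b\in\mathcal S. \tag{21}$$

Put $h_k=a_{k+1}-a_k$. The constraint implies $(1-\theta)\|R_k\|\le\|T_kh_k\|$. In case (D), Lemma 4 bounds the right side by $C\|h_k\|_X^\gamma$. In case (S), we apply Lemma 4 to $y$ and Theorem 1 to $y^\delta-y$:

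$$\|T_kh_k\|\le C\|h_k\|_X^\gamma+2\kappa\delta\le C\|h_k\|_X^\gamma+\tfrac14\|R_k\|.$$

Since $\theta\le1/2$ in that case, both cases yield $\|R_k\|\le C\|h_k\|_X^\gamma$ with $C$ independent of $k$ and $\delta$. By (4) and (21),

$$\sum_{k<k_*}\|R_k\|^{p/\gamma}\le C\Delta_p(a_0,a^\dagger).$$

For $\delta>0$ this bounds $k_*$. Also $\|F(a_{k_*})-y\|\le(C_{dp}+1)\delta$. Compactness of $\mathcal D$ and continuity of $F$ give convergence to $\mathcal S$.

If $\delta=0$ and the iteration does not stop, then $R_k\to0$. A subsequence of $(a_k)$ converges to some $b\in\mathcal S$. By (21), $\Delta_p(a_k,b)$ decreases to zero, so the whole sequence converges. □

## 5 Convergence of the IRGNM

In case (D), the argument follows the variational proof in [13].

**Theorem 3.** *Under the assumptions of Section 2.3, consider (6) either in case (D) with (18) or in case (S) with (19). For every $a_0\in\mathcal D$ the iteration is well defined, $k_*(\delta)=O(1+|\log\delta|)$, and*

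$$\|a_{k_*(\delta)}-a^\dagger\|_X\to0\qquad\text{as }\delta\to0.$$

*For exact data the iteration stops at, or converges to, $a^\dagger$.*

*Proof.* For $k<k_*$, the feasible set in (6) is compact and convex and contains $a^\dagger$. Thus $a_{k+1}$ is uniquely defined, and

$$\|a_{k+1}-a_0\|_X\le\|a^\dagger-a_0\|_X. \tag{22}$$

In case (D), estimate (15) gives

$$\|R_{k+1}\|\le\theta\|R_k\|+c_{tc}\big(\|R_{k+1}\|+\|R_k\|\big).$$

The residual therefore contracts by the factor $(\theta+c_{tc})/(1-c_{tc})<1$. In case (S), the lower bound in (16) gives

$$\|R_{k+1}\|\le\kappa\theta\|R_k\|\le\tfrac12\|R_k\|.$$

This proves the bound on $k_*$.

Every accumulation point of the stopped iterates as $\delta\to0$ lies in $\mathcal S$. By (22) it equals $a^\dagger$, and compactness gives convergence. The same argument applies to the iterates for exact data. □

## 6 Examples

### 6.1 Unknown inclusions

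Let $a_0\ge\lambda$ satisfy $\|a_0\|_V<\infty$. Let $\mathcal D_\rho$ be the closure in $X$ of the set of coefficients

$$a=a_0+\sum_ic_i\chi_{E_i}\ge\lambda,\qquad E_i\text{ convex},\quad\sum_i|c_i|\le\rho.$$

The number, shapes and positions of the inclusions are unrestricted, and they may touch or overlap. The set $\mathcal D_\rho$ is convex, and its elements satisfy $\|a-a_0\|_V\le2\rho$. Theorems 2 and 3 thus give the following.

**Corollary 2.** *Let the assumptions of Section 2.3 hold with $\mathcal D=\mathcal D_\rho$. If $\rho$ is sufficiently small, the conclusions of Theorems 2 and 3 hold in case (D), with parameters as in (18). For every $\rho$ they hold in case (S), with parameters as in (19).*

Suppose in addition that $f>0$, that $\Omega$ is smooth, and that the true coefficient is piecewise constant with finitely many separated smooth inclusions inside $\Omega$. Then $\nabla y$ is bounded [17]. By Proposition 1, both methods recover the true coefficient.

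### 6.2 The data space must contain $c_0$

Write $C_0(\Omega)$ for the continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$.

**Theorem 4.** *Let $\Omega$ be a smooth domain and $0\ne f\in C^\infty(\overline\Omega)$. Let $Y$ be a Banach space, continuously embedded in the distributions on $\Omega$, such that $C_0(\Omega)\hookrightarrow Y$ continuously. Suppose that $Y$ has no subspace isomorphic to $c_0$.*

*Then for every $\rho>0$ there are piecewise constant coefficients $a_n,\tilde a_n\ge1$, within $\|\cdot\|_V$-distance $\rho$ of $1$, such that $F(a_n)\ne F(\tilde a_n)$ and*

$$\frac{\|F'(a_n)(\tilde a_n-a_n)\|_Y}{\|F(a_n)-F(\tilde a_n)\|_Y}\to\infty,\qquad\frac{\|F(\frac{a_n+\tilde a_n}2)-F(\tilde a_n)\|_Y}{\|F(a_n)-F(\tilde a_n)\|_Y}\to\infty. \tag{23}$$

*Thus (3) fails near $1$ for every constant $c_{tc}$. For large $n$, the misfit $\|F(\cdot)-F(\tilde a_n)\|_Y$ restricted to the segment $[a_n,\tilde a_n]$ has a local minimizer that is not a solution.*

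*Proof.* Let $u=F(1)$. For step functions $\alpha\ge1$ and $\phi$ on $\mathbb R$, the chain rule gives

$$F(\alpha(u))=\int_0^u\frac{ds}{\alpha(s)},\qquad F'(\alpha(u))\,\phi(u)=-\int_0^u\frac{\phi(s)}{\alpha(s)^2}\,ds. \tag{24}$$

Replacing $f$ by $-f$ if necessary, assume $\max u>0$. By Sard's theorem, there is a compact interval $J\subset(0,\max u)$ of regular values. The smooth sets $\{u>s\}$, $s\in J$, have uniformly bounded radial variation.

Choose disjoint intervals $[s_n,s_n+2t_n]\subset J$ with $t_n>0$, and set

$$a_n=1+\varepsilon\chi_{\{s_n<u<s_n+t_n\}},\qquad\tilde a_n=1+\varepsilon\chi_{\{s_n+t_n<u<s_n+2t_n\}}.$$

For a sufficiently small fixed $\varepsilon>0$, these coefficients lie within distance $\rho$ of $1$. They describe a thin layer displaced by its own width.

By (24), the functions $\psi_n=(F(\tilde a_n)-F(a_n))/t_n$ belong to $C_0(\Omega)$, have maximum norm $\varepsilon/(1+\varepsilon)$, and have disjoint supports. All finite sums $\sum\pm\psi_n$ are therefore uniformly bounded in $Y$. In a Banach space without a copy of $c_0$, a series with this property converges, by the theorem of Bessaga and Pełczyński [3]. Hence

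$$\|F(\tilde a_n)-F(a_n)\|_Y=o(t_n).$$

On the nonempty open set $G=\{u>\max J\}$, formula (24) gives

$$F'(a_n)(\tilde a_n-a_n)=\varepsilon t_n\Big(\frac1{(1+\varepsilon)^2}-1\Big),$$

$$F\Big(\frac{a_n+\tilde a_n}2\Big)-F(\tilde a_n)=\varepsilon t_n\Big(\frac1{1+\varepsilon}-\frac1{1+\varepsilon/2}\Big).$$

Testing with a fixed function in $C_c^\infty(G)$ of integral one shows that both numerators in (23) are at least $ct_n$. This proves (23).

Along the segment, the misfit is continuous and vanishes only at $\tilde a_n$, by (24). For large $n$ it is greater at the midpoint than at $a_n$. Its minimum over the first half of the segment is the required local minimum. □

**Remark 2.** The smallness of the unknown jumps in case (D) cannot be avoided by choosing another data norm in (3). For $\tilde a=1+k\chi_{\{s<u<s+t\}}$ with $k>0$ and $[s,s+t]\subset J$, formula (24) gives

$$F'(1)(\tilde a-1)=(1+k)\big(F(\tilde a)-F(1)\big).$$

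Thus $c_{tc}\ge k$ in every norm, however thin the layer is.

### 6.3 The radial variation must be finite

The constant in Corollary 1 does not depend on the source. With this uniformity, the regularity assumption on the coefficients is locally necessary.

**Proposition 3.** *Let $h\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}h>0$. Suppose that (3) holds in $L^\infty(\Omega)$ for $a=1$ and $\tilde a=1+h$, with one constant $c_{tc}$, for all $f\in H^{-1}(\Omega)$ for which its right side is finite. Then $V(\zeta h)<\infty$ for every $\zeta\in C_c^\infty(\Omega)$.*

*Proof.* Given $w\in C_c^\infty(\Omega)$, put $u=-L_h^{-1}L_{1+h}w$ and $f=L_1u$. Then $F(1+h)-F(1)=w$, and (3) reads $\|L_1^{-1}L_hw\|\le c_{tc}\|w\|$. Hence, for $\psi\in C_c^\infty(\Omega)$,

$$\Big|\int h\nabla w\cdot\nabla\psi\,dx\Big|\le c_{tc}\|w\|\,\|\Delta\psi\|_{L^1}.$$

Let $z$ and $\varphi$ be as in the definition of $V$, and take $w=\zeta\varphi$. Choose $\chi\in C_c^\infty(\Omega)$ equal to one near $\operatorname{supp}\zeta$, and let $c_z$ be the mean of $\Gamma(\cdot-z)$ over $\Omega$. The Laplacian of $\chi(\Gamma(\cdot-z)-c_z)$ is a measure whose mass is bounded uniformly in $z$. Using mollifications of this function as $\psi$, we obtain

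$$\Big|\int h\,\nabla(\zeta\varphi)\cdot K(x-z)\,dx\Big|\le C.$$

The integral of $|h\varphi\nabla\zeta\cdot K(x-z)|$ is also bounded uniformly in $z$ and $\varphi$. Subtraction gives the claim. □

## Conclusions

For the diffusion coefficient problem, the tangential cone condition extends to discontinuous coefficients of bounded radial variation when the data are measured in the maximum norm. No reflexive data space that accommodates bounded noise has this property. The nonreflexive theory is therefore necessary for treating such coefficients by means of (3).

With the exact derivative, the constrained iterations handle small unknown jumps on a known background of any contrast. With the linearization at the data, they converge globally within any closed convex subset of $\mathcal A$ containing a solution. The constant $C_*$, which enters the parameter conditions, comes from a compactness argument and is not explicit. We have not derived convergence rates for the coefficient.
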